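\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\items}{\mathcal{M}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\groups}{\mathcal{G}}
\newcommand{\APS}{\mathit{APS}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}{Example}

\title{On the entitlement that nested groups must give up\\ to receive their full share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible goods to agents with additive valuations when a laminar family of groups is protected. Feige and Tahan showed that no constant fraction of the anyprice share can be guaranteed to all groups, even if valuations are identical. We ask by what factor the \emph{entitlements} of the groups must be divided so that every group can receive its \emph{entire} anyprice share.

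Our main result concerns restricted assignment valuations. For laminar families of height at most $h$, the required factor is $\Theta(\log h/\log\log h)$, with a leading constant between $\frac12$ and $1$ for natural logarithms. With a factor below our lower bound, no positive fraction of the reduced shares can be guaranteed. If every group is at least twice as large as each protected group strictly inside it, then a constant factor suffices, whatever the height. The allocations can be found in expected polynomial time.

For comparison, the factor for laminar families is $\Theta(h)$ under general additive valuations, and is between $\frac43$ and $2$ under identical valuations. With entitlements left unchanged, we show that the best approximation ratio for laminar families on $n$ agents is $\Theta(1/n)$ under identical valuations, and that no positive ratio can be guaranteed under restricted assignment. The previous bound in both cases was $O(1/\sqrt n)$.
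\end{abstract}

\section{Introduction}

Resources that are handed to individuals are often accounted for at several levels. Equipment is installed in a particular hospital, but the city, the county and the state of that hospital each expect to be treated in proportion to their size. Feige and Tahan~\cite{FT} proposed a share based model for such situations. There are $n$ agents with additive valuations, and a list of protected groups. A group values an item as its most interested member does, and its entitlement is the fraction of the agents that belong to it. When items are indivisible, the members of each protected group should together receive at least the anyprice share (APS)~\cite{BEF} of the group.

Hierarchies correspond to \emph{laminar} lists, in which every two groups are either disjoint or nested. For such lists, Feige and Tahan obtain the entire APS when all values are $0$ or $1$. Once goods have different values, their result is negative: no ratio better than $O(1/\sqrt n)$ can be guaranteed, even if all agents agree on the values.

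A share is a function of a valuation and an entitlement, so there are two ways of relaxing it. One may give a group a fraction of its share. Alternatively, one may give it the entire share that it would have had with a fraction of its entitlement. We call the factor by which entitlements are divided the \emph{discount}. The two relaxations can behave very differently.

\begin{example}\label{ex:pairs}
{\bf Pairs within quadruples.} There are $n=4k$ agents, divided into $k$ protected quadruples, each consisting of two protected pairs. All agents have the same valuation. There are $k-1$ items of value $k+1$, and $k+1$ items of value $1$. The APS of a pair is at least $1$, and the APS of a quadruple is at least $k+1$. There are as many items as pairs, so if no pair is left empty handed, then each gets exactly one item. Some quadruple then has welfare $2$, which is less than an $\frac8n$ fraction of its APS.
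\end{example}

This example depends on the numbers of items and groups being in exact balance. If the entitlements are reduced even slightly, the conflict disappears. This suggests the question of the present paper.

\begin{center}
\emph{What discount allows every group in a hierarchy to receive its entire share?}
\end{center}

For identical valuations we show that a discount of $2$ suffices, however many levels there are. The question is more delicate when not every item is of use to every agent.

\begin{example}\label{ex:hospitals}
{\bf Common values, different needs.} Each piece of medical equipment has an agreed value, but only some hospitals can operate it, and it is worthless to the others. A region is credited with a machine only if the machine goes to a hospital of that region that can operate it. These are \emph{restricted assignment} valuations.
\end{example}

There are good reasons to expect that a constant discount suffices in Example~\ref{ex:hospitals} too. No discount is needed if the items are divisible, or if they all have the same value~\cite{FT}. A discount of $2$ suffices if everyone can use every item, or if the groups are disjoint. Nevertheless, we show that no constant suffices, and we determine the rate at which the discount grows with the height of the hierarchy. We also locate the cause of this growth: long chains of nested groups of nearly the same size.

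\subsection{Definitions}

An instance has a set $\agents$ of $n$ agents, a set $\items$ of $m$ indivisible goods, a nonnegative additive valuation $v_i$ for each agent $i$, and a \emph{reference family} $\groups$ of distinct nonempty subsets of $\agents$, the protected groups. An allocation $A=(A_1,\dots,A_n)$ consists of disjoint bundles. (Leftover items can be added without harming anyone.) The \emph{welfare} of a group $G$ is $w_G(A)=\sum_{i\in G}v_i(A_i)$. Its \emph{entitlement} is $b_G=|G|/n$. Its valuation $v_G$ is additive, with $v_G(e)=\max_{i\in G}v_i(e)$.

\begin{definition}[Discounted anyprice share]
For $d\ge1$, let
\[
\APS_d(G)=\min_{p}\ \max_{S\subseteq\items}\Big\{v_G(S):\ \sum_{e\in S}p_e\le \frac{b_G}{d}\Big\},
\]
where $p$ ranges over nonnegative price vectors whose entries sum to $1$. An allocation $A$ is \emph{fair at discount $d$} if $w_G(A)\ge\APS_d(G)$ for every $G\in\groups$. It \emph{$\rho$-approximates} $\APS_d$ if $w_G(A)\ge\rho\cdot\APS_d(G)$ for every $G\in\groups$.
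\end{definition}

The share used in~\cite{FT} is $\APS=\APS_1$, and $\APS_d(G)$ is nonincreasing in $d$. The \emph{required discount} of a class of instances is the infimum of those $d$ for which every instance in the class has an allocation that is fair at discount $d$.

We use the valuation classes of~\cite{FT}. Under \emph{restricted assignment}, each item has a value $v(e)$, and $v_i(e)\in\{0,v(e)\}$ for every agent $i$. Two special cases are \emph{identical} valuations ($v_i=v$ for all $i$) and \emph{dichotomous} valuations ($v(e)=1$ for all $e$).

The \emph{height} of a laminar family is the largest number of groups in a chain $G_1\subsetneq\dots\subsetneq G_r$. A laminar family is \emph{2-hierarchical} if $H\subsetneq G$ implies $2|H|\le|G|$ for all $G,H\in\groups$. Our positive result is stated in terms of a parameter that covers both notions.

\begin{definition}[Local height]
The \emph{local height} of a laminar family is the largest number of groups in a chain $G_1\subsetneq\dots\subsetneq G_r$ with $|G_r|<2|G_1|$.
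\end{definition}

The local height is at most the height, which is at most $n$. A laminar family is 2-hierarchical exactly when its local height is $1$.

\subsection{Our results}

All our results concern indivisible goods and laminar reference families.

Section~\ref{sec:restricted} contains our main results, which are for restricted assignment. Theorem~\ref{thm:positive} shows that for local height $\ell$, a discount of $(1+o(1))\frac{\ln\ell}{\ln\ln\ell}$ suffices, and that the allocation can be found in expected polynomial time. The bound does not depend on the number of agents or items. In particular, an absolute constant (which we do not optimize) suffices for all 2-hierarchical families.

Theorem~\ref{thm:negative} shows that this bound is best possible up to a factor of $2+o(1)$. For families of height at most $h$, a discount of $(\frac12-o(1))\frac{\ln h}{\ln\ln h}$ does not guarantee \emph{any} positive fraction of the discounted shares. Both bounds also hold with the number of agents in place of the height (Corollary~\ref{cor:main}).

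Sections~\ref{sec:identical} and~\ref{sec:general} treat the two neighboring classes of valuations, by much simpler arguments. For identical valuations, Theorem~\ref{thm:identical} gives one allocation that $(d-1+\frac1n)$-approximates $\APS_d$ for all $d\ge1$ simultaneously. It also shows that the terms $d-1$ and $\frac1n$ are each best possible up to a constant factor, in the range $1\le d<2$. For general additive valuations, Proposition~\ref{prop:general} places the required discount between $h-1$ and $2h$. Table~\ref{table} summarizes the required discounts.

Taking $d=1$ gives results on the original approximation question of~\cite{FT}, for which the known bound was $O(1/\sqrt n)$, with no positive counterpart. For identical valuations, a ratio of $\frac1n$ is attainable, and a ratio of $\frac8n$ is not when $4$ divides $n$. For restricted assignment, no positive ratio can be guaranteed, already for $n=512$. All our negative examples have at most $n$ groups, so they can arise when each agent names one group, as in~\cite{FT}.

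\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
valuations & laminar, height at most $h$ & 2-hierarchical, at most $n$ agents\\
\hline
general additive & $\Theta(h)$ & $\Theta(\log n)$\\
restricted assignment & $\Theta(\log h/\log\log h)$ & $\Theta(1)$\\
identical & between $4/3$ and $2$ & between $4/3$ and $2$\\
dichotomous~\cite{FT} & $1$ & $1$\\
\hline
\end{tabular}
\caption{The discount required for giving every protected group its entire anyprice share.}
\label{table}
\end{table}

\subsection{Related work}

\subsubsection*{Intersecting Groups and Hierarchies}

The closest work is that of Feige and Tahan~\cite{FT}. We use their model, and their theorem for dichotomous valuations is a subroutine in our algorithm. They also prove that under restricted assignment, a fractional allocation can give all groups of a laminar family their proportional shares. Rounding that allocation independently for each item yields a discount of $O(\log n)$. Hastings, Oren and Reingold~\cite{HOR} analyze such rounding for arbitrarily intersecting groups under a max-min objective. Theorem~\ref{thm:positive} improves the $O(\log n)$ bound to the optimal order, and replaces $n$ by the local height.

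Schmidt-Kraepelin, Suksompong and Wijaya~\cite{SSW} study apportionment of seats in a tree. They prove that Jefferson's method, applied level by level, is house monotone and meets every lower quota. The positive part of Theorem~\ref{thm:identical} is a short consequence of their result. Lucet, Benabbou, Beynier and Maudet~\cite{LBBM1,LBBM2} study multilevel allocation with matroid rank valuations and with additive valuations. Their fairness notions compare siblings in the tree, and are not share based.

\subsubsection*{Relaxing the Entitlement}

For individual agents, reducing the entitlement is known as \emph{ordinal approximation}. The idea goes back to Budish~\cite{Budish}, who considered the maximin share with $n+1$ parts instead of $n$. See~\cite{HSS,AGST} for existence results, and~\cite{EG} for the APS when entitlements may sum to less than one. In these works each item benefits a single claimant, and a discount of $2$ follows from the rounding of Bez\'akov\'a and Dani~\cite{BD}. In a hierarchy of height $h$, the entitlements may sum to nearly $h$, so a discount of $o(h)$ requires items to serve many levels at once. We are not aware of earlier work on ordinal approximation for intersecting groups.

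\subsubsection*{Combinatorial Tools}

Our negative example is built on the hypergraph of sibling sets and root-to-leaf paths in a tree. Pach, Tardos and T\'oth~\cite{PTT} used this hypergraph to construct indecomposable coverings, and it has since been realized by several families of geometric ranges (see, e.g.,~\cite{CU}). What we add is a realization by disjoint chains of protected groups whose entitlements fit within one population. Our positive proof uses the truncated proportional share~\cite{BEFbobw}, a matching of items to slots in the spirit of Shmoys and Tardos~\cite{ST}, the grouping of intervals familiar from interval trees, and the folklore fact that a $\lambda$-fold cover by intervals splits into $\lambda$ covers.

\subsection{Notation and terminology}

\begin{itemize}
\item Groups are denoted by $G,H$, and items by $e$. The discount is $d$, the height is $h$, and the local height is $\ell$.
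\item An agent \emph{wants} an item if she has positive value for it. A group wants an item if one of its members does.
\item Under restricted assignment, \emph{giving an item to a group} means giving it to a member who wants it. This adds $v(e)$ to the welfare of that group and of every group containing it.
\item Functions on items are extended additively to sets of items.
\end{itemize}

\section{Detailed results and their proofs}

\subsection{Preliminaries}

\begin{fact}[Chernoff bounds]\label{fact:chernoff}
Let $Y$ be a sum of independent random variables with values in $[0,1]$, and let $\mu=\E[Y]$. Then $\Pr[Y<\mu/2]\le\exp(-\mu/8)$, and $\Pr[Y\ge t]\le(3\mu/t)^t$ for every $t>0$. In particular, $\Pr[Y\ge6\mu+t]\le2^{-t}$.
\end{fact}

Our negative results use the following immediate consequence of the definition of $\APS_d$.

\begin{fact}\label{fact:bundles}
If there are at least $d/b_G$ disjoint bundles, each worth at least $t$ to $G$, then $\APS_d(G)\ge t$. (At any prices, the cheapest of these bundles is affordable.)
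\end{fact}

Our positive results aim at the truncated proportional share~\cite{BEFbobw}. Given $d$, let the \emph{target} $\tau_G$ be the largest $t\ge0$ for which
\begin{equation}\label{eq:tps}
\sum_{e\in\items}\min\{v_G(e),t\}\ \ge\ \frac{d}{b_G}\cdot t .
\end{equation}
The left hand side is piecewise linear in $t$, so $\tau_G$ can be computed in polynomial time. The next fact is known~\cite{BEF,BEFbobw}, and we include its short proof.

\begin{fact}\label{fact:tps}
$\APS_d(G)\le\tau_G$.
\end{fact}

\begin{proof}
Let $t=\APS_d(G)$, and assume that $t>0$. Let $\sigma$ be the left hand side of~\eqref{eq:tps}, and set $p_e=\min\{v_G(e),t\}/\sigma$. Every bundle worth at least $t$ costs at least $t/\sigma$, and some such bundle is affordable. Hence $t/\sigma\le b_G/d$, which is~\eqref{eq:tps}.
\end{proof}

A group is \emph{satisfied} if its welfare is at least $\tau_G$. Groups with $\tau_G=0$ are always satisfied, and we disregard them. For any other group, define the \emph{weight} of an item as $u_G(e)=\min\{1,v_G(e)/\tau_G\}$. Then
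\begin{equation}\label{eq:weight}
u_G(\items)\ge\frac{d}{b_G},\qquad\text{and}\qquad v_G(S)\ge\tau_G\cdot u_G(S)\ \text{ for every } S\subseteq\items .
\end{equation}
An item is \emph{big} for $G$ if $v_G(e)\ge\tau_G$, and is \emph{small} for $G$ otherwise.

We use three results from earlier work.

\begin{fact}[{\cite[Theorem 2.3.3]{FT}}]\label{fact:dichotomous}
For dichotomous valuations and a laminar family, a polynomial time randomized algorithm always returns an allocation in which every group $G$ has welfare at least $\APS(G)=\lfloor b_G\cdot v_G(\items)\rfloor$.
\end{fact}

\begin{fact}[{\cite[Theorem 4.4]{SSW}}]\label{fact:jefferson}
For a laminar family and any $m$, one can construct, in time polynomial in $n$ and $m$, a sequence of $m$ agents (with repetitions) with the following property. For every group $G$ and every $t\le m$, at least $\lfloor b_Gt\rfloor$ of the first $t$ terms belong to $G$.
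\end{fact}

This sequence lists the recipients of successive seats under the multi-level Jefferson method, run on the tree formed by $\groups$, $\agents$ and all singletons.

\begin{fact}[\cite{BD}]\label{fact:BD}
For claimants with nonnegative additive valuations, every fractional allocation can be rounded to an integral one in which each claimant loses at most her largest value for a single item.
\end{fact}

\subsection{Restricted Assignment}\label{sec:restricted}

\begin{theorem}\label{thm:positive}
For every $0<\delta<1$ there is a constant $d_0$ such that the following holds for every integer $d\ge d_0$. Every restricted assignment instance whose reference family is laminar, with local height $\ell\le d^{(1-\delta)d}$, has an allocation that is fair at discount $d$. Such an allocation can be found in expected polynomial time.
\end{theorem}

We first outline the proof. The groups of large entitlement form fewer than $d$ chains, and a greedy procedure satisfies them however long these chains are (Lemma~\ref{lem:greedy}). For all other groups we set aside a random sample of the items, at a rate of only $d^{-1+o(1)}$. A large group loses nearly all its weight to this sample with probability at most $d^{-(1-o(1))d}$, and this is the source of the bound on $\ell$.

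The main difficulty is to satisfy the remaining groups, which may have arbitrarily many different sizes, from so sparse a sample. For groups that rely on small items we use Lemma~\ref{lem:scales}. Groups that rely on big items need one item each, and Lemma~\ref{lem:blocks} turns their demands into a matching problem.

\begin{lemma}\label{lem:greedy}
In a restricted assignment instance, let $\mathcal F$ be a set of groups that is partitioned into $K$ chains. Let $P$ be a set of items with $u_G(P)\ge2K$ for every $G\in\mathcal F$. Then all groups of $\mathcal F$ can be satisfied in polynomial time, using only items of $P$.
\end{lemma}

\begin{proof}
Discard every $G$ that strictly contains some $H\in\mathcal F$ with $\tau_H\ge\tau_G$. A minimal such $H$ is not discarded, and satisfying it satisfies $G$. Among the remaining groups, targets strictly increase with inclusion.

Process the remaining groups in nondecreasing order of targets. When $G$ is processed, all items picked so far for its chain were given to subgroups of $G$, so they count towards its welfare. As long as the items picked for this chain have total value below $\tau_G$, pick an unallocated item of $P$ that $G$ wants, and give it to $G$.

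We check that such an item exists. Consider any chain for which items have been picked. Its most recent item was picked by a group with target at most $\tau_G$, so its earlier items have total value below $\tau_G$. Hence all the items picked for that chain have total $u_G$-weight below $2$. The allocated items therefore have weight below $2K\le u_G(P)$, and an item of positive weight remains.
\end{proof}

\begin{lemma}\label{lem:scales}
In a restricted assignment instance with a laminar family, any set $Q$ of items can be allocated in randomized polynomial time so that every group $G$ has welfare at least $\frac12b_G\cdot v_G(Q_G)-2\tau_G$. Here $Q_G$ is the set of items of $Q$ that are small for $G$.
\end{lemma}

\begin{proof}
For each integer $i$, allocate the items of $Q$ with $2^i\le v(e)<2^{i+1}$ using Fact~\ref{fact:dichotomous}, as if every wanted item had value $1$. If $G$ wants $r_i$ of these items, it gains welfare at least $2^i(b_Gr_i-1)$. Sum over all $i$ with $2^i<\tau_G$. In this range we have $\sum_i2^i<2\tau_G$. We also have $\sum_i2^ir_i\ge\frac12v_G(Q_G)$, because the range includes every small item that $G$ wants.
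\end{proof}

A \emph{block} is a nonempty set of items. The \emph{load} that a collection of blocks (possibly with repetitions) places on an item $e$ is $\sum_{Z\ni e}1/|Z|$, where $Z$ ranges over the collection.

\begin{lemma}\label{lem:blocks}
Let $\lambda,k,r$ be positive integers with $r<2^\lambda$ and $k\ge2\lambda$. Let $T_1,\dots,T_r$ be sets of $k$ items each, such that $I_e=\{x:e\in T_x\}$ is an interval of integers for every item $e\in\bigcup_xT_x$. Then one can efficiently sample a collection of blocks with the following properties.
\begin{enumerate}
\item Every $T_x$ contains a block of the collection, and every block is contained in some $T_x$.
\item The load on each item is always at most $8\lambda/k$, and its expectation is at most $8/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{anchor} of $e$ is the point of $I_e$ that is divisible by the highest power of $2$. It is unique, since a multiple of $2^{i+1}$ lies between any two odd multiples of $2^i$. For the same reason, two intersecting intervals cannot have distinct anchors that are both odd multiples of $2^i$: their union, and hence one of them, would contain a multiple of $2^{i+1}$. As $r<2^\lambda$, the items of each $T_x$ have at most $\lambda$ distinct anchors.

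Let $s=\lfloor k/(2\lambda)\rfloor$, so that $s\ge k/(4\lambda)$. For each anchor $a$, list the items with anchor $a$ twice: once by decreasing right endpoint of $I_e$, and once by increasing left endpoint. Cut each list, from its beginning, into blocks of $s$ consecutive items, and drop any incomplete last block. Every item lies in at most two blocks.

Fix $x$, and let $n_a$ be the number of items of $T_x$ with anchor $a$. These items form a prefix of the first list of $a$ if $x\ge a$, and a prefix of the second list if $x<a$. So the number of blocks contained in $T_x$ is at least
\[
\sum_a\lfloor n_a/s\rfloor\ \ge\ k/s-\lambda\ \ge\ \lambda .
\]
The \emph{span} of a block $Z$ is $\{x:Z\subseteq T_x\}=\bigcap_{e\in Z}I_e$. It is an interval, and it is nonempty because it contains the common anchor. We have shown that every point of $\{1,\dots,r\}$ lies in at least $\lambda$ spans.

We now split the blocks into $\lambda$ collections, so that the spans of each collection cover $\{1,\dots,r\}$. Scan the spans by increasing left endpoint, and add each to a collection that currently covers the fewest points. Suppose that every collection has so far covered a (possibly empty) prefix, and that $x\le r$ is the first point missed by a collection $\mathcal C$ with the shortest prefix. No collection has received two spans containing $x$, because after receiving one it covers more than $\mathcal C$ does. Thus at most $\lambda-1$ such spans have been scanned, and another one remains. So the scan is not over, and the next span starts no later than $x$. By induction, the collections always cover prefixes, and at the end each covers everything.

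Output one of the $\lambda$ collections uniformly at random. The load on an item is at most $2/s\le8\lambda/k$, and its expectation is at most $2/(\lambda s)\le8/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
By Fact~\ref{fact:tps}, it suffices to satisfy every group. Put
\[
L=\lceil\log_2d\rceil,\qquad\lambda=dL,
\]
so that $\ell<2^\lambda$. Asymptotic notation refers to $d\to\infty$ with $\delta$ fixed, uniformly over all instances.

\medskip\noindent{\bf Classifying the groups.}
For $j\ge0$, \emph{class $j$} consists of the groups with $2^{-j-1}<b_G\le2^{-j}$. The maximal groups of a class are disjoint, so there are fewer than $2^{j+1}$ of them. Two groups of the class that lie in the same maximal group each contain more than half of it, so they are nested. Thus class $j$ splits into fewer than $2^{j+1}$ chains of at most $\ell$ groups each, and groups in different chains of the class are disjoint.

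We call class $j$, and its groups, \emph{heavy} if $2^j<d/L$, \emph{medium} if $d/L\le2^j<d^3$, and \emph{light} if $2^j\ge d^3$. The heavy classes have fewer than $4d/L$ chains altogether, and there are at most $3L$ medium classes. A light group $G$ is \emph{coarse} if its big items carry at least half of $u_G(\items)$, and is \emph{fine} otherwise.

Let $S_G$ be $\items$ if $G$ is medium, the set of its big items if $G$ is coarse, and the set of its small items if $G$ is fine. By~\eqref{eq:weight}, in all three cases $u_G(S_G)\ge d/(2b_G)$.

\medskip\noindent{\bf Dividing the items into pools.}
We form disjoint pools of items: $P$ for the heavy groups, $P_j$ for each medium class $j$, $Q$ for the fine groups, and $R$ for the coarse groups. Each item chooses one pool, independently of other items. It chooses each pool other than $P$ with probability $L^3/d$, and chooses $P$ with the remaining probability. The latter is at least $1-(3L+2)L^3/d\ge1-4L^4/d$.

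\begin{claim}\label{claim:pools}
With probability $1-o(1)$, both of the following hold.
\begin{enumerate}
\item[(a)] Every heavy group $G$ has $u_G(P)\ge8d/L$.
\item[(b)] For every other group $G$, the items of $S_G$ in its pool have $u_G$-weight at least $L^3/(4b_G)$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $G$ be heavy. Since $u_G(\items)\ge d$, we can scale $u_G$ down so that the total is exactly $d$. The scaled weight outside $P$ has expectation at most $4L^4$. If (a) fails for $G$, then this weight is at least $t=d-8d/L$. By Fact~\ref{fact:chernoff}, this has probability at most
\[
(12L^4/t)^t=d^{-(1-o(1))d}.
\]
There are at most $4d\ell\le4d\cdot d^{(1-\delta)d}$ heavy groups, so (a) fails with probability $o(1)$.

Now let $G$ be in a class $j$ with $2^j\ge d/L$. The weight in (b) has expectation at least $L^3/(2b_G)\ge L^32^j/2$. So (b) fails for $G$ with probability at most $\exp(-L^32^j/16)$. As $\lambda=dL\le L^22^j$, the class has at most $2^{j+1+\lambda}\le\exp(2L^22^j)$ groups. Hence (b) fails with probability at most $\sum_{j\ge0}\exp\big(-2^j(L^3/16-2L^2)\big)=o(1)$.
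\end{proof}

Fix pools for which (a) and (b) hold.

\medskip\noindent{\bf Heavy, medium and fine groups.}
By (a), Lemma~\ref{lem:greedy} satisfies all heavy groups from $P$. For a medium class $j$, (b) gives $u_G(P_j)\ge L^32^j/4\ge2\cdot2^{j+1}$, so the same lemma satisfies the class from $P_j$. Allocate $Q$ by Lemma~\ref{lem:scales}. By (b) and~\eqref{eq:weight}, every fine group gets welfare at least $(L^3/8-2)\tau_G\ge\tau_G$.

\medskip\noindent{\bf Windows for the coarse groups.}
Order $R$ by nonincreasing value, breaking ties in a fixed way. If $G$ wants $e\in R$, the \emph{rank} of $e$ for $G$ is its position among the items of $R$ that $G$ wants. If $H\subseteq G$ and $H$ wants $e$, then so does $G$, and the rank of $e$ for $G$ is at least its rank for $H$.

Let $k_j=L^22^j$. By (b), a coarse group $G$ of class $j$ has at least $L^32^j/4\ge2k_j$ big items in $R$. Its \emph{window} $T_G$ consists of the items whose ranks for $G$ are $k_j+1,\dots,2k_j$. All of them are big for $G$. The first $k_j$ items are skipped in order to obtain the following property:
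\begin{equation}\label{eq:disjoint}
\text{if coarse groups $G,H$ lie in different chains and $T_G\cap T_H\ne\emptyset$, then $G\cap H=\emptyset$.}
\end{equation}
To see this, suppose that $H\subsetneq G$, with $G$ in class $j$ and $H$ in class $j'$. As the chains are different, $j'>j$. The rank of an item of $T_H$ exceeds $k_{j'}\ge2k_j$ for $H$, and hence also for $G$. So this item is not in $T_G$.

Let $G_1\subsetneq\dots\subsetneq G_r$ be the coarse groups of one chain of class $j$. Once an item is wanted along this sequence, it remains wanted, and its rank does not decrease. So the windows that contain it are consecutive. Also $r\le\ell<2^\lambda$ and $k_j\ge2\lambda$. We may therefore apply Lemma~\ref{lem:blocks} to the windows $T_{G_1},\dots,T_{G_r}$. Do so independently for every chain that has coarse groups.

\begin{claim}\label{claim:load}
With probability $1-o(1)$, the sampled blocks of all chains together place a load of at most $1$ on every item.
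\end{claim}

\begin{proof}
Let $y_j(e)$ be the load on $e$ from the chains of class $j$. From every chain in which $e$ belongs to some window, choose one group whose window contains $e$. By~\eqref{eq:disjoint}, the chosen groups are disjoint, so their entitlements sum to at most $1$. A chain of class $j$ with chosen group $G$ contributes expected load at most $8/k_j\le16b_G/L^2$. Therefore
\begin{equation}\label{eq:mean}
\sum_j\E[y_j(e)]\le16/L^2 .
\end{equation}

The load $y_j(e)$ is a sum of independent terms in $[0,8\lambda/k_j]$. By Fact~\ref{fact:chernoff}, the inequality
\begin{equation}\label{eq:deviation}
y_j(e)\le6\,\E[y_j(e)]+(\lambda+4j)\cdot\frac{8\lambda}{k_j}
\end{equation}
fails with probability at most $2^{-\lambda-4j}$. It can fail only for items in windows of class $j$. There are at most $2^{j+1}\ell k_j\le2^{\lambda+3j}$ such items, as $2L^2\le d^3\le2^j$. So~\eqref{eq:deviation} holds for all items and all light classes, except with probability at most $\sum_{j:\,2^j\ge d^3}2^{-j}\le2/d^3$. In that case, by~\eqref{eq:mean}, every item has total load at most
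\[
\frac{96}{L^2}+\sum_{j:\,2^j\ge d^3}\frac{8\lambda(\lambda+4j)}{L^22^j}\ =\ \frac{96}{L^2}+O\Big(\frac1d\Big)\ \le\ 1 .\qedhere
\]
\end{proof}

\noindent{\bf Matching blocks to items.}
Any $t$ sampled blocks place a total load of exactly $t$ on the items of their union. If all loads are at most $1$, this union has at least $t$ items. By Hall's theorem, we can choose a different item from each sampled block. Give the item chosen from a block $Z$ to the smallest coarse group, in the chain that sampled $Z$, whose window contains $Z$.

The window of each coarse group $G$ contains a block sampled by its own chain. The item chosen from that block is big for $G$, and it was given to $G$ or to a subgroup of $G$. So $G$ is satisfied.

For $d\ge d_0$, the whole procedure satisfies all groups with probability at least $\frac12$. Each step takes polynomial time. Success can be checked, because the targets are computable, so we repeat the procedure until it succeeds.
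\end{proof}

The next theorem shows that the dependence on $\ell$ in Theorem~\ref{thm:positive} is necessary.

\begin{theorem}\label{thm:negative}
Let $D>d\ge1$ be integers, and let $B=\lceil2dD^2/(D-d)\rceil$ and $n=4DB^D$. For every $\rho>0$ there is a restricted assignment instance with $n$ agents, and with a laminar family of at most $n$ groups and of height $B^D$, in which no allocation $\rho$-approximates $\APS_d$.
\end{theorem}

\begin{proof}
{\bf Items.} Take a complete $B$-ary tree whose root has depth $0$ and whose leaves have depth $D$. The items are the nodes other than the root. List them in preorder: a node precedes its descendants, and the subtrees of siblings are listed from left to right. The $t$th item has value $\eta^t$, where $0<\eta<1$ and $\eta/(1-\eta)<\rho$. Thus all the items that follow an item $e$ are together worth less than $\rho\cdot v(e)$.

Define $D+1$ lists of sets of items, each ordered from left to right.
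\begin{itemize}
\item List $0$ has one set for each leaf, consisting of the $D$ items on the path to that leaf.
\item For $1\le i\le D$, list $i$ has one set for each node of depth $i-1$, consisting of its $B$ children.
\end{itemize}
Every list has the following property:
\begin{equation}\label{eq:order}
\text{if $T$ precedes $T'$ in the list, then every item of $T'\setminus T$ follows all items of $T$.}
\end{equation}
In list $0$, this holds because the later path branches off to the right of the earlier one. In the other lists, $T$ and $T'$ lie in disjoint subtrees, and the subtree of $T'$ is further to the right.

\medskip\noindent{\bf Agents and groups.}
Each list has its own team of agents. For a list $T_1,\dots,T_r$, the team has \emph{active} agents $a_1,\dots,a_r$, where $a_x$ wants exactly the items of $T_x$. It also has $dn/|T_1|$ \emph{passive} agents, who want nothing. (This number is an integer, since $D$ and $B$ divide $n$.) For each $x\le r$ we protect the group $G_x$ that consists of $a_x,\dots,a_r$ and all passive agents of the team.

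There are $B^D+\sum_{i=1}^DB^{i-1}\le2B^D$ active agents, and as many groups. The number of passive agents is
\[
\frac{dn}{D}+D\cdot\frac{dn}{B}\ \le\ \frac{dn}{D}+\frac{(D-d)n}{2D}\ =\ n-\frac{(D-d)n}{2D}\ \le\ n-2B^D .
\]
So the teams have at most $n$ agents. Any remaining agents want nothing and belong to no group. The family consists of $D+1$ chains on disjoint teams, so it is laminar, and its height is $B^D$.

\medskip\noindent{\bf Every group needs an item of its own set.}
Consider a group $G_x$ and its set $T_x$, and let $e$ be the last item of $T_x$. Because of the passive agents, $b_{G_x}\ge d/|T_x|$. Fact~\ref{fact:bundles}, applied to the single items of $T_x$, gives $\APS_d(G_x)\ge v(e)$. By~\eqref{eq:order}, all items outside $T_x$ that $G_x$ wants follow $e$, so together they are worth less than $\rho\cdot\APS_d(G_x)$. Hence in an allocation that $\rho$-approximates $\APS_d$, each team holds an item from every set of its list.

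Suppose that there is such an allocation. Start at the root, and for $i=1,\dots,D$, move to a child of the current node that is held by team $i$. The items visited form a set of list $0$, and team $0$ holds none of them. This is a contradiction.
\end{proof}

Taking $d=1$ and $D=2$ gives $B=8$ and $n=512$. So with $512$ agents, no positive fraction of the undiscounted APS can be guaranteed.

\begin{corollary}\label{cor:main}
For restricted assignment and laminar families of height at most $h$, the required discount lies between
\[
\Big(\frac12-o(1)\Big)\frac{\ln h}{\ln\ln h}\qquad\text{and}\qquad(1+o(1))\frac{\ln h}{\ln\ln h},
\]
as $h\to\infty$. The same holds if $h$ instead bounds the local height, or the number of agents. For restricted assignment and 2-hierarchical families, the required discount is at most an absolute constant.
\end{corollary}

\begin{proof}
If $d=\lceil c\ln h/\ln\ln h\rceil$ for a constant $c>0$, then $d\ln d=(c+o(1))\ln h$.

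Under each of the three restrictions, $\ell\le h$. So for $c>1$ and large $h$, Theorem~\ref{thm:positive} applies with any $\delta$ for which $(1-\delta)c>1$.

For $c<\frac12$, apply Theorem~\ref{thm:negative} with $D=d+\lceil d/\ln d\rceil$. Then $B=O(d^2\ln d)$, and $\ln n\le(2+o(1))d\ln d$, which is below $\ln h$ for large $h$. So the number of agents, the height and the local height are all at most $h$.

The last statement is Theorem~\ref{thm:positive} with $\ell=1$ and $\delta=\frac12$.
\end{proof}

\subsection{Identical Valuations}\label{sec:identical}

\begin{theorem}\label{thm:identical}
Suppose that valuations are identical and the reference family is laminar.
\begin{enumerate}
\item One can find in polynomial time an allocation that $(d-1+\frac1n)$-approximates $\APS_d$ for every $d\ge1$. In particular, it is fair at discount $2$, and it $\frac1n$-approximates the APS.
\item If $4$ divides $n$, then a ratio of $\frac8n$ to the APS cannot be guaranteed.
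\item For $1<d<2$, no ratio larger than $4(d-1)/d$ to $\APS_d$ can be guaranteed for all $n$. In particular, the required discount is at least $\frac43$.
\end{enumerate}
The last two statements hold even for 2-hierarchical families of height $2$ with at most $n$ groups.
\end{theorem}

\begin{proof}
{\bf First statement.} Sort the items as $e_1,\dots,e_m$ by nonincreasing value, and give $e_t$ to the $t$th agent in the sequence of Fact~\ref{fact:jefferson}. This allocation does not depend on $d$.

Fix $d$ and a group $G$ with $\tau_G>0$. Write $u_t=u_G(e_t)$ and $u_{m+1}=0$, so that $1\ge u_1\ge\dots\ge u_{m+1}$. Let $N_t$ be the number of items among $e_1,\dots,e_t$ that members of $G$ receive. Since $b_Gt$ is a multiple of $\frac1n$, we have $N_t\ge\lfloor b_Gt\rfloor\ge b_Gt-(1-\frac1n)$. The weight that $G$ receives is
\[
\sum_{t=1}^m(u_t-u_{t+1})N_t\ \ge\ b_G\cdot u_G(\items)-\Big(1-\frac1n\Big)u_1\ \ge\ d-1+\frac1n .
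\]
The statement follows from~\eqref{eq:weight} and Fact~\ref{fact:tps}.

\medskip\noindent{\bf Second statement.} This is Example~\ref{ex:pairs}. The bounds on the shares there follow from Fact~\ref{fact:bundles}. For a pair, use the $2k$ single items. For a quadruple, use the $k-1$ items of value $k+1$, and one bundle that holds all other items.

\medskip\noindent{\bf Third statement.} Since $\APS_d$ is nonincreasing in $d$ and the bound is continuous, we may assume that $d$ is rational. Write $d=(k+z)/k$ with integers $0<z<k$, and let $r$ be a large multiple of $2z$. There are $k$ disjoint protected \emph{outer} groups, each consisting of $r$ protected pairs, so $n=2kr$. There are $(k+z)r$ \emph{unit} items of value $1$, and $k-z$ \emph{large} items of value $(k+z)r$.

We bound the shares using Fact~\ref{fact:bundles}. A pair has $d/b_G=(k+z)r$, so its discounted share is positive. An outer group has $d/b_G=k+z$. Taking the large items singly, and splitting the unit items into $2z$ equal bundles, shows that its discounted share is at least $(k+z)r/(2z)$.

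In an allocation with a positive ratio, every pair gets an item. Choose $z$ outer groups that receive no large item. The pairs of the other outer groups take at least $(k-z)(r-1)$ unit items, which leaves at most $2zr+k$. So one of the chosen groups has welfare at most $2r+k/z$, and the ratio is at most
\[
\frac{2r+k/z}{(k+z)r/(2z)}\ \le\ \frac{4z}{k+z}+\frac2r\ =\ \frac{4(d-1)}{d}+\frac2r .
\]
Letting $r$ grow completes the proof.
\end{proof}

\subsection{General Additive Valuations}\label{sec:general}

For general valuations, the required discount matches, up to a constant factor, the loss that Feige and Tahan~\cite[Theorems 2.2.1 and 2.2.2]{FT} found for divisible items. The following proof adapts their arguments.

\begin{proposition}\label{prop:general}
For additive valuations and a laminar family of height $h$, there is an allocation that is fair at discount $2h$. For every $h\ge2$, there is an instance with a 2-hierarchical family of height $h$, and with $n=2^h-1$ agents and groups, in which no allocation is fair at discount $h-1$.
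\end{proposition}

\begin{proof}
Let $d=2h$, and treat each group $G$ as a separate claimant with valuation $u_G$. Every agent is in at most $h$ groups, so $\sum_Gb_G\le h$. We can therefore give each claimant a $b_G/h$ fraction of every item. By~\eqref{eq:weight}, this has weight at least $2$. Fact~\ref{fact:BD} yields disjoint bundles, each of weight at least $1$ for its group. Giving each item in the bundle of $G$ to the member of $G$ who values it most satisfies $G$.

For the second statement, let the agents be the nodes of a complete binary tree with depths $0,\dots,h-1$, and protect the subtree of every node. There are $m=(h-1)n$ items, and an agent of depth $j$ values each at $(m+1)^{-j}$. Let $G$ be the subtree of an agent of depth $j$. At any prices, the $|G|$ cheapest items cost at most $|G|/m=b_G/(h-1)$. Hence $\APS_{h-1}(G)\ge|G|\cdot(m+1)^{-j}$. The other members of $G$ together contribute less than $(m+1)^{-j}$, so the top agent must receive at least $|G|$ items. This is impossible for all groups at once, since
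\[
\sum_G|G|=\sum_{j=0}^{h-1}2^j(2^{h-j}-1)=(h-1)n+h>m .\qedhere
\]
\end{proof}

A 2-hierarchical family has height at most $1+\log_2n$, so the proposition gives both entries in the first row of Table~\ref{table}.

\section{Discussion, open questions, possible extensions}

Measured by the fraction of the APS that can be guaranteed, hierarchies are hard to serve as soon as goods differ in value. Measured by the discount, the three classes of valuations come apart. Identical valuations require a constant, restricted assignment requires $\Theta(\log h/\log\log h)$, and general valuations require $\Theta(h)$. Under restricted assignment, the number of levels is not in itself an obstacle: if group sizes at least double from one level to the next, a constant discount suffices.

Several constants remain undetermined. The bounds of Corollary~\ref{cor:main} differ by a factor of $2$. The tree in Theorem~\ref{thm:negative} has branching $d^{2+o(1)}$, whereas the sampling rate in Theorem~\ref{thm:positive} is $d^{-1+o(1)}$, and we do not know which can be improved. For identical valuations, the required discount lies somewhere in $[\frac43,2]$. For restricted assignment and 2-hierarchical families, our constant is very large, and we have not ruled out that $2$ suffices. We also do not know whether, in this last setting, a positive fraction of the undiscounted APS can be guaranteed for every $n$.

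One may also ask for a ``best of both worlds'' version of Theorem~\ref{thm:positive}, like the one that~\cite{FT} obtains for dichotomous valuations. This would be a distribution over allocations that are fair at discount $O(\log h/\log\log h)$, under which every group receives its undiscounted proportional share in expectation.

\end{document}
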